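# THE WORST-CASE COST OF MAXIMIZING THE C-STATISTIC, WITH AND WITHOUT SMOOTHING, UNDER THE STRONG EXPONENTIAL TIME HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The C-statistic is often smoothed so that it can be maximized without exhaustive search. We ask how much time this can save in the worst case. Consider $n$ observations of $m$ bounded predictors, of which a fixed number $s\ge2$ may enter the risk score, a bandwidth $h$, and a tolerance $\varepsilon$. Here $m$, $1/h$ and $1/\varepsilon$ grow as fixed powers of $n$, and $h=0$ is allowed. Assuming the randomized strong exponential time hypothesis, we prove that global maximization within $\varepsilon$ takes time
$$m^s\min(n^2,1/h,1/\varepsilon)^{s-1},$$
up to an arbitrarily small power of $n$. This holds for binary responses, with or without a vanishing SCAD penalty. We give algorithms with the same exponent when the minimum is $n^2$, and otherwise when $s$ exceeds an explicit constant. In particular, with $s$ predictors the optimal exponent of $n$ is $2(s-1)$ for the exact maximum rank correlation estimator. It is $(s-1)/3$ for the smoothed estimator with $h=n^{-1/3}$, $\varepsilon=1/n$ and $s\ge8$.

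*Key words and phrases:* Area under the ROC curve; best subset selection; C-statistic; fine-grained complexity; maximum rank correlation; smoothing.

## 1. Introduction

A linear risk score can be fitted without a link function by maximizing its concordance with the outcome. This gives the maximum rank correlation estimator of Han (1987), which for a binary outcome maximizes the area under the empirical ROC curve. Because the criterion is piecewise constant, Ma and Huang (2005) and Lin *et al.* (2011) replaced it by smooth approximations. Ma *et al.* (2017) combined smoothing with screening and a SCAD penalty. They put the cost of the unsmoothed problem at order $n^s$ for $s$ predictors, and proposed Newton–Raphson iteration for the smoothed one. Their theory requires $nh\to\infty$ and $nh^4\to0$, and they use $h=n^{-1/3}$.

The true cost of these problems has not been determined. Exact maximization is possible in about $n^{2(s-1)}$ steps, by visiting the cells of an arrangement with one hyperplane for each pair of subjects (Edelsbrunner *et al.*, 1986). Zhou and Skiena (2023) gave an algorithm of this order for binary outcomes, proved NP-completeness when the dimension is part of the input, and asked whether moderate dimensions admit faster methods. Shin and Todorov (2021) used mixed integer programming.

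The closest lower bounds that we know concern classification by halfspaces in $\mathbb R^d$. Munteanu *et al.* (2026) obtained the exponent $\lceil(d+1)/2\rceil$ under the $k$-SUM conjecture. They obtained the exponent $d$ under a conjecture on affine degeneracy, and in a restricted query model. Classification is the special case of concordance with $s=d+1$ and a single control at the origin, so these results give $n^{s-1}$ for the C-statistic. That is only the square root of the upper bound. The gap might have been real, since the $n^2$ hyperplanes are generated by only $n$ points.

In this paper we close the gap, conditionally on the strong exponential time hypothesis (SETH), and quantify the effects of smoothing and screening. First, the exponent $2(s-1)$ is optimal for every $s\ge2$, so time $n^s$ is unattainable in the worst case once $s\ge3$. Second, a bandwidth $h$ can at best replace $n^2$ by $1/h$. A Fourier algorithm achieves this when $s$ is large enough. Third, choosing $s$ out of $m$ screened predictors multiplies the lower bound by the full factor $m^s$. Finally, the bound for $h=n^{-1/3}$ persists for random samples, in the worst case over distributions that satisfy the three screening conditions of Ma *et al.* (2017).

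The lower bound combines two classical devices. Truth assignments are stored as residues modulo primes, as in Stockmeyer and Meyer (1973). We observe that each clause then becomes a periodic function of one linear form in the coefficients. A periodic set of $R^2$ thresholds can in turn be generated by only $R$ cases and $R$ controls, through the baby-step giant-step decomposition of Shanks (1971). This is what doubles the exponent.

Section 2 states the lower bounds and Section 3 the matching upper bounds. Section 4 discusses their scope. All proofs are in the Supplementary Materials that follow.

## 2. Lower Bounds for the Penalized Smoothed C-Statistic

### 2.1. The Maximization Problem

Let the data be $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, with $\mathbf X_i\in[-1,1]^m$. Let $\Phi$ be the standard normal distribution function, and define
$$C_h(\beta)=\frac1{n(n-1)}\sum_{i\ne j}I(Y_i>Y_j)\,\Phi\{(\mathbf X_i-\mathbf X_j)^T\beta/h\}.$$
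We set $\Phi(t/0)=I(t>0)$, so that $C_0$ is the unsmoothed criterion. The objective is
$$F(\beta)=C_h(\beta)-\sum_{j=1}^mp_{\lambda_n}(|\beta_j|),\qquad \beta\in\mathcal B=\{\beta:\|\beta\|=1,\ \|\beta\|_0\le s\}.\tag{2.1}$$
Here $p_\lambda$ is the SCAD penalty of Fan and Li (2001) with fixed $a>2$. It is continuous, nonnegative and piecewise quadratic, vanishes at zero, and equals $(a+1)\lambda^2/2$ on $[a\lambda,\infty)$.

When $m=s$, (2.1) is the penalized smoothed C-statistic (PSC) of Ma *et al.* (2017), taken over the whole sphere. When $\lambda_n=0$, it is best subset selection.

An *$\varepsilon$-maximizer* is a point $\beta\in\mathcal B$ with $F(\beta)\ge\sup_{\mathcal B}F-\varepsilon$, reported as an integer vector proportional to $\beta$. If $h=\lambda_n=0$, an $n^{-2}$-maximizer is an exact maximizer. Algorithms have random access to their input, may be randomized, and must succeed with probability at least $2/3$.

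### 2.2. Worst-Case Data

We use two conditions.

**(A.1)** The integer $s\ge2$ is fixed, and
$$m=s\lceil n^\mu\rceil,\qquad h=n^{-\gamma},\qquad\varepsilon=n^{-\alpha}$$
for fixed rationals $\mu\ge0$ and $\gamma,\alpha>0$. We allow $\gamma=\infty$, meaning $h=0$. The data and penalty parameters are rationals with $O(\log n)$ bits. The sequence $\lambda_n\ge0$ tends to zero and is computable in polylogarithmic time.

**(A.2)** There is no $\delta_0>0$ such that, for every $k$, MAX-$k$-SAT on $N$ variables has a randomized algorithm with running time $O(2^{(1-\delta_0)N})$.

MAX-$k$-SAT asks for a truth assignment that violates as few as possible of a set of clauses, each with at most $k$ literals. Condition (A.2) is an unproved complexity hypothesis. It is implied by randomized SETH (Impagliazzo and Paturi, 2001), which makes the same assertion about deciding whether all clauses can be satisfied.

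Put
$$\kappa=\min(2,\gamma,\alpha),\qquad e_*=\mu s+\kappa(s-1).$$

**Theorem 1.** *Assume (A.1) and (A.2), and let $\delta>0$. No algorithm with running time $O(n^{e_*-\delta})$ finds an $\varepsilon$-maximizer of (2.1) on every data set with binary responses.*

The bandwidths $n^{-\gamma}$ allowed by Ma *et al.* (2017) have $1/4<\gamma<1$. At tolerance $1/n$, each of them therefore leaves an exponent greater than $(s-1)/4$. No algorithm for the global PSC maximizer can run in polynomial time of a degree independent of the dimension. The hard data are not artificially scaled: every column has standard deviation between 1 and a positive constant depending only on $s$.

The construction also places the classification exponent of Munteanu *et al.* (2026) on a different hypothesis.

**Corollary 1.** *Assume (A.2), and fix $d\ge2$ and $\delta>0$. The least number of errors of a halfspace classifier on $n$ labelled points in $\mathbb R^d$ cannot be computed in time $O(n^{d-\delta})$.*

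### 2.3. Random Samples

Ma *et al.* (2017) base their screening theory on light tails (C.1), marginal utilities that are not too small (C.2), and a monotone index model for the mean (C.3). These conditions do not make the maximization easy.

Let $\mathcal P_s$ consist of the distributions with $\mathbf X\in[-1,1]^s$ and $|Y|\le11$ such that
$$E(Y\mid\mathbf X)=\frac54+\frac1{2s}\sum_{j=1}^sX_j,\qquad \min_jE\{I(Y>Y')(X_j-X_j')\}\ge\frac1{192s^2},$$
where $(\mathbf X',Y')$ is an independent copy. Every member satisfies (C.1)–(C.3), with constants depending only on $s$.

**Theorem 2.** *Assume (A.1) and (A.2), with $\mu=0$ and $\gamma<\infty$. Let $\kappa'=\min(1/2,\gamma,\alpha)$ and $\delta>0$. No algorithm with running time $O(n^{\kappa'(s-1)-\delta})$ has the following property: for all large $n$ and every $P\in\mathcal P_s$ supported on $O(\log n)$-bit rationals, it finds an $\varepsilon$-maximizer of (2.1) from $n$ independent draws from $P$ with probability at least $2/3$.*

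For $h=n^{-1/3}$ and $\varepsilon=1/n$, this is the same exponent as in Theorem 1. The hard distribution depends on $n$, as in a minimax bound.

## 3. Algorithms Attaining the Lower Bound

The next result needs no complexity hypothesis and allows any ordered response.

**Theorem 3.** *Assume (A.1). For every $\delta>0$, an $\varepsilon$-maximizer of (2.1) can be found in time $O(n^{\mu s+e+\delta})$, for each of the following values of $e$:*

*(1) $e=2(s-1)$;*

*(2) $e=\max\{\alpha(s-1),2\}$, if $s\ge3$;*

*(3) $e=\max\{\gamma(s-1),\gamma+2\}$, if $\gamma<\infty$.*

Part (1) is classical when $h=0$. Parts (1) and (2) extend to the smoothed criterion the combination of cuttings and sampling that Matheny and Phillips (2021) used for halfspaces. Part (3) adapts the Taylor series form of the nonuniform fast Fourier transform (Anderson and Dahleh, 1996). It treats all of the roughly $h^{-(s-1)}$ cells of a grid together, so the data need not be revisited for each cell.

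Combining Theorems 1 and 3 gives the exact exponent.

**Corollary 2.** *Assume (A.1) and (A.2), and suppose that $\kappa=2$ or $\kappa(s-2)\ge2$. Then the infimum of the exponents $e$ for which an $\varepsilon$-maximizer can always be found in time $O(n^e)$ is*
$$e_*=\mu s+\min(2,\gamma,\alpha)(s-1).$$

Table 1 lists some cases.

Table 1: Lower bounds under (A.2), up to an arbitrarily small power of $n$.

| Problem | Lower bound | Attained for |
|---|---|---|
| Exact rank correlation, $s$ predictors | $n^{2(s-1)}$ | $s\ge2$ |
| Exact best $s$ of $m$ predictors | $m^sn^{2(s-1)}$ | $s\ge2$ |
| Unsmoothed, $s$ predictors, $\varepsilon=1/n$ | $n^{s-1}$ | $s\ge3$ |
| PSC, $h=n^{-1/3}$, $\varepsilon=1/n$ | $n^{(s-1)/3}$ | $s\ge8$ |

## 4. Discussion

Under SETH, screening and smoothing lower the base of the worst-case running time, but the dimension stays in the exponent. For $s\ge8$ predictors, passing from exact maximization to the bandwidth of Ma *et al.* (2017) divides the optimal exponent by exactly six.

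Our results concern global maximization. They do not contradict oracle theorems for a suitable local maximizer, and we do not claim that the distributions in Theorem 2 satisfy the further regularity conditions of those theorems. Maximization may be much easier under such conditions. When $\kappa<2$ and $s<2+2/\kappa$, the lower bound remains valid, but we have not shown that it is always attained.

## Supplementary Materials

Throughout, $Z$ is a standard normal variable.

### S1. Encoding a Formula in a Data Set

Fix $s,k\ge2$. Take a formula with $N$ variables and $M=N^{O(1)}$ distinct clauses of at most $k$ literals. Let $v(\omega)$ be the number of clauses violated by the assignment $\omega$, and let $v^*=\min_\omega v(\omega)$. Asymptotic notation refers to $N\to\infty$ with $s$ and $k$ fixed.

For data with binary responses, write
$$\Gamma(\beta)=\sum_{x\text{ case}}\ \sum_{x'\text{ control}}\Phi\{(x-x')^T\beta/h\}.$$

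**Proposition 1.** *Let $1\le N_1\le N$ and $0\le N_2\le N$ satisfy $(s-1)N_1+sN_2\ge N$, and let $s2^{N_2}\le m\le2^{O(N)}$. For large $N$, there are $n_0$ cases and controls in $[-1,1]^m$, a number $h_0>0$, an integer $\Gamma_0$, a set $\mathcal K\subset\mathcal B$, and a map $\beta\mapsto\omega(\beta)$ from $\mathcal K$ to assignments, such that*
$$\max(n_0^2,1/h_0)\le2^{N_1+o(N)}$$
*and the following hold for all $0\le h\le h_0$.*

*(i) For every $\omega$, some $\beta\in\mathcal K$ has $\Gamma(\beta)\ge\Gamma_0-v(\omega)-1/8$.*

*(ii) Every $\beta\in\mathcal K$ has $\Gamma(\beta)\le\Gamma_0-v\{\omega(\beta)\}+1/8$. It has exactly $s$ nonzero coordinates, each at least $1/(6\sqrt s)$.*

*(iii) Every $\beta\in\mathcal B\setminus\mathcal K$ has $\Gamma(\beta)\le\Gamma_0-M-n_0^2/(16s^2)$.*

*(iv) Each coordinate of the sum of $x-x'$ over case–control pairs is at least $n_0^2/(48s^2)$.*

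*The data entries are $O(N)$-bit rationals. Any entry, and $\Gamma_0$, can be computed in time $N^{O(1)}$.*

**Proof.**

*Step 1: reading an assignment from $\beta$.* Partition the Boolean variables into sets $A_1,\dots,A_{s-1}$ of size at most $N_1$ and sets $B_1,\dots,B_s$ of size at most $N_2$. Partition the $m$ columns into $s$ groups of size at least $2^{N_2}$. Label the columns of group $g$ cyclically by the assignments of $B_g$, so that every assignment occurs. Let $\mathbf 1_g$ be the indicator vector of group $g$.

Let $\ell=\lceil2\log_2N\rceil$. Split each $A_g$ into at most $\lceil N_1/\ell\rceil$ nonempty pieces of size at most $\ell$. There are at most $N$ pieces in all. By the prime number theorem, we can give each piece its own prime $q\in(2^\ell,2^{\ell+1})$. Write $g(q)$ for the index of the set containing that piece.

An integer $t$ determines an assignment of $A_g$: the piece with prime $q$ receives the lowest binary digits of $t\bmod q$. Put
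$$Q=2^{(\ell+1)\lceil N_1/\ell\rceil}=2^{N_1+o(N)}.$$
The primes belonging to $A_g$ have product at most $Q$. By the Chinese remainder theorem, every assignment of $A_g$ arises from an integer in $[Q,2Q)$.

Let $b_g=\mathbf 1_g^T\beta$, and define
$$\mathcal K=\{\beta\in\mathcal B:\ b_s/2<b_g<3b_s\text{ for all }g<s\}.$$
On $\mathcal K$ all the $b_g$ are positive. Since $\|\beta\|_0\le s$, each group contains exactly one nonzero coordinate $j_g$, whose value is $b_g$. Since $\|\beta\|=1$, we have $b_s\ge1/(3\sqrt s)$ and $b_g\ge1/(6\sqrt s)$.

For $\beta\in\mathcal K$, put $t_g=Qb_g/b_s\in(Q/2,3Q)$. Let $\omega(\beta)$ assign $B_g$ by the label of $j_g$, and $A_g$ by an integer nearest to $t_g$. Call $\beta$ *integral* if $t_1,\dots,t_{s-1}$ are integers in $[Q,2Q)$. Every assignment equals $\omega(\beta)$ for some integral $\beta$.

Define the *score* of a vector $x$ by $\langle x\rangle=x^T\beta/b_s$. Then $\langle\mathbf 1_s\rangle=1$ and $\langle Q\mathbf 1_g\rangle=t_g$.

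*Step 2: periodic tests.* Put
$$R=\lceil\sqrt{4kQ}\rceil,\qquad w=2^{-k(\ell+1)}/3,\qquad\eta=w/(4k),$$
so that $4kQ\le R^2\le9kQ$. A *test* is a triple $(f,\xi,\xi')$ with $f\in\mathbb R^m$ and $0<\xi'-\xi<1$. It *fires* if $\langle f\rangle$ lies in
$$U=\bigcup_{i=0}^{R^2-1}[i+\xi,\,i+\xi'].$$
Its outcome is *stable* if $\langle f\rangle$ is at distance at least $\eta$ from the boundary of $U$.

For each $g<s$, include $M+1$ copies of the *rounding test* $(Q\mathbf 1_g,\eta,1-\eta)$. If $t_g$ is an integer, these tests are stable and do not fire. If $t_g$ is more than $2\eta$ from every integer, they are stable and fire.

For a clause $c$, let $P_c$ be the set of primes of the pieces it involves, and let $\Pi_c$ be their product. Then $|P_c|\le k$ and $1/\Pi_c\ge3w$. Let $\chi_c(j)=1$ if the label of column $j$ satisfies a literal of $c$, and let $\chi_c(j)=0$ otherwise. Define $f_c$ to have, in column $j$ of group $g$, the entry
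$$Q\Big\{\sum_{q\in P_c:\,g(q)=g}\frac1q+20k\chi_c(j)\Big\}.$$
On $\mathcal K$ this gives
$$\langle f_c\rangle=\sum_{q\in P_c}\frac{t_{g(q)}}q+20k\sum_{g=1}^s\chi_c(j_g)t_g.\tag{S.1}$$

Because the primes are distinct, $(r_q)\mapsto\sum_qr_q/q\bmod1$ is a bijection from $\prod_{q\in P_c}\mathbb Z/q\mathbb Z$ onto the multiples of $1/\Pi_c$ in $[0,1)$. Consider each residue tuple that falsifies all the literals of $c$ on variables in $\bigcup_gA_g$. If its image is $\zeta$, include the *clause test* $(f_c,\zeta-w,\zeta+w)$. When $P_c$ is empty, this is a single test with $\zeta=0$.

Suppose every $t_g$ is within $2\eta$ of an integer. We claim that all tests of $c$ are stable, that exactly one fires if $\omega(\beta)$ violates $c$, and that none fires otherwise.

- If some $\chi_c(j_g)=1$, then $c$ is satisfied. Also $\langle f_c\rangle>10kQ\ge R^2+2$, which is more than 1 beyond every interval.
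- Otherwise, rounding the $t_g$ changes (S.1) by at most $2k\eta=w/2$. The rounded value is a multiple of $1/\Pi_c$ in $[0,R^2)$, and its fractional part identifies the residue tuple. These multiples are at least $3w$ apart and the intervals have half-width $w$, so the claim follows.

The total number $T$ of tests satisfies $M<T\le(s-1)(M+1)+M2^{k(\ell+1)}=N^{O(1)}$.

*Step 3: the observations.* Represent each test $(f,\xi,\xi')$ by two blocks, with $i$ and $j$ ranging over $0,\dots,R-1$:

| | Cases | Controls |
|---|---|---|
| First block | $(iR+\xi)\mathbf 1_s$ | $f-j\mathbf 1_s$ |
| Second block | $f-j\mathbf 1_s$ | $(iR+\xi')\mathbf 1_s$ |

There are $n_1=4RT$ block points. Their entries, and their scores on $\mathcal K$, are at most $H=80ksQ$ in absolute value. Number the blocks $l=1,\dots,2T$, and translate block $l$ by $-3lH\mathbf 1_s$. All entries are then at most $S=(6T+1)H$ in absolute value.

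Add $2s-1$ *anchors*, each repeated $W=16sn_1$ times. One is a control at the origin. The others are the cases
$$S(3\mathbf 1_s-\mathbf 1_g)/3,\qquad S(2\mathbf 1_g-\mathbf 1_s)/3,\qquad g<s.$$
Thus $n_0=n_1+(2s-1)W\le2sW$. At most $n_1n_0\le W^2/8$ case–control pairs involve a block point.

The data set consists of all these vectors divided by $S$. Scores will continue to refer to the undivided vectors. On $\mathcal K$, a pair then contributes $\Phi(\langle x-x'\rangle/\sigma)$, where $\sigma=Sh/b_s$.

Take $h_0=\eta/(3\sqrt s\,SN)$. For $h\le h_0$ we have $\sigma\le\eta/N$, and hence
$$\Pr(|\sigma Z|\ge\eta)\le\tau:=2e^{-N^2/2}.$$
Both $n_0^2$ and $1/h_0$ are at most $QN^{O(1)}$, so $n_0^2\tau\to0$.

*Step 4: the criterion on $\mathcal K$.* The numbers $iR+j$ run once through $0,\dots,R^2-1$. With $u=\langle f\rangle$, the pairs within the two blocks of a test therefore contribute
$$\sum_{z=0}^{R^2-1}\Big\{\Phi\Big(\frac{z+\xi-u}\sigma\Big)+\Phi\Big(\frac{u-z-\xi'}\sigma\Big)\Big\}=R^2-\Pr(u+\sigma Z\in U).\tag{S.2}$$
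This also holds for $\sigma=0$. For a stable test, the probability in (S.2) is within $\tau$ of the indicator that the test fires.

The scores of block $l$ lie in $[-3lH-H,-3lH+H]$, and the anchor scores are nonnegative. So pairs from different blocks, and block–anchor pairs, have a fixed order on $\mathcal K$ and score gaps of at least $H$. Their total contribution is within $n_0^2\tau$ of a fixed integer $\Gamma_1\ge0$, which is determined by the block and anchor sizes.

Anchor–anchor pairs contribute at most $(2s-2)W^2$. At an integral $\beta$ their gaps are at least $S/3$, so they come within $n_0^2\tau$ of this bound. Set
$$\Gamma_0=(2s-2)W^2+TR^2+\Gamma_1.$$

At an integral $\beta$, all tests are stable and exactly $v\{\omega(\beta)\}$ of them fire. This proves (i).

For (ii), first suppose that every $t_g$ is within $2\eta$ of an integer. Then $v\{\omega(\beta)\}$ stable clause tests fire. In the remaining case, at least $M+1$ stable rounding tests fire. Every other test contributes at most $R^2$ by (S.2), so (ii) holds in both cases.

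*Step 5: the remaining claims.* If $\beta\in\mathcal B\setminus\mathcal K$, some anchor case has $x^T\beta\le0$. Its $W^2$ pairs with the anchor control contribute at most $W^2/2$. Hence
$$\Gamma(\beta)\le(2s-2)W^2-\frac{W^2}2+\frac{W^2}8\le\Gamma_0-M-\frac{W^2}4,$$
and (iii) follows from $n_0\le2sW$.

After division by $S$, the distinct anchor cases sum to $\{2(s-1)\mathbf 1_s+\sum_{g<s}\mathbf 1_g\}/3$. Each coordinate of the sum in (iv) is therefore at least $W^2/3-2W^2/8=W^2/12\ge n_0^2/(48s^2)$.

Only $N^{O(1)}$ primes and tests need to be listed, and each entry is given by an explicit formula. This proves the statement on computation. ∎

In every column, a fraction at least $1/(2s)$ of the entries are zero, and at least the same fraction have absolute value at least $1/3$. This justifies the remark on standard deviations after Theorem 1.

### S2. Proofs of the Lower Bounds

**Proof of Theorem 1.** Suppose such an algorithm exists. We may assume $\delta<e_*$. Given a MAX-$k$-SAT instance, set
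$$N_1=\lceil\kappa N/e_*\rceil,\qquad N_2=\lceil\mu N/e_*\rceil,$$
so that $(s-1)N_1+sN_2\ge N$. The numbers $n_0$ and $h_0$ in Proposition 1 do not depend on $m$. Let $n$ be the least multiple of $n_0$ with
$$n^\kappa\ge\max(1/h_0,4n_0^2),\qquad n^\mu\ge2^{N_2}.$$
Since $\kappa\le2$, the first inequality already forces $n\ge n_0$, and passing to a multiple costs at most a factor of two. Thus $n=2^{N/e_*+o(N)}$. Moreover $h\le h_0$, $\varepsilon\le1/(4n_0^2)$ and $m\ge s2^{N_2}$.

Repeat each observation of Proposition 1 exactly $n/n_0$ times. Then $C_h=\rho\Gamma$, where $\rho=n/\{(n-1)n_0^2\}$. For large $N$, the penalty equals $s(a+1)\lambda_n^2/2=o(1)$ on $\mathcal K$, and it is nonnegative elsewhere.

By (i) and (iii), points outside $\mathcal K$ fall short of $\sup F$ by at least $1/(16s^2)-o(1)$. So an $\varepsilon$-maximizer $\widehat\beta$ lies in $\mathcal K$. By (i) and (ii),
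$$v\{\omega(\widehat\beta)\}\le v^*+\frac14+\frac\varepsilon\rho\le v^*+\frac12.$$
Hence $\omega(\widehat\beta)$ is an optimal assignment.

We run the algorithm, computing each data entry when it is requested. Decoding the output takes $s-1$ divisions with $O(N)$-bit quotients, followed by reductions modulo the primes. The total time is
$$n^{e_*-\delta}N^{O(1)}=2^{(1-\delta/e_*)N+o(N)}.$$
Since $\delta/e_*$ does not depend on $k$, this contradicts (A.2). ∎

**Proof of Corollary 1.** Apply Proposition 1 with $m=s=d+1$, $h=0$, $N_1=\lceil N/d\rceil$ and $N_2=0$. Then $\Gamma$ is integer valued, so $\max\Gamma=\Gamma_0-v^*$.

List the nonzero case–control differences $\Delta$. There are at most $2^{N/d+o(N)}$ of them. Replace the last coordinate of each by $\Delta_s+\sum_{j\le d}t^j\Delta_j$, for a sufficiently large integer $t=2^{O(N)}$. This invertible linear map makes all last coordinates nonzero.

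Give the point $(\Delta_1,\dots,\Delta_d)/\Delta_s$ the label $\operatorname{sgn}\Delta_s$. Then $\Delta^T\beta>0$ exactly when the affine function with coefficients $\beta$ has the correct sign at this point. An optimal classifier can be perturbed so that no point lies on its boundary. The largest number of correct classifications is therefore $\Gamma_0-v^*$.

An $O(n^{d-\delta})$ algorithm, where we may assume $\delta<1$, would thus give $v^*$ in time $2^{(1-\delta/d)N+o(N)}$. Fixing the variables one at a time then gives an optimal assignment; the construction is unchanged if this produces repeated clauses. This contradicts (A.2). ∎

**Proof of Theorem 2.** Apply Proposition 1 with $m=s$, $N_1=\lceil N/(s-1)\rceil$ and $N_2=0$. Define $P$ as follows. Draw one of the $n_0$ observations $(x,y)$ uniformly, where $y=1$ for a case and $y=0$ for a control. Set $\mathbf X=x$, let $\bar x$ be the average of its coordinates, and put
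$$t=(2+\bar x-y)/8\in[0,3/8].$$
With probability $1/2$, set $Y=y$. Otherwise draw $Y$ from the law $D_t$ that gives the values $-2,-1,2,11$ the probabilities $t,\ 1/2-t,\ 1/2-t,\ t$. Then
$$E(Y\mid x,y)=y/2+1/4+4t=5/4+\bar x/2.$$

Each $D_t$ is invariant under reversal of the order of its four atoms. It also puts half its mass below 0 and half above 1. A comparison that involves a draw from some $D_t$ therefore has expected sign zero, and
$$E\{\operatorname{sgn}(Y-Y')\mid x,y,x',y'\}=(y-y')/4.$$
Consequently, for every odd function $\psi$,
$$E\{I(Y>Y')\psi(\mathbf X-\mathbf X')\}=\frac1{4n_0^2}\sum_{x\text{ case}}\ \sum_{x'\text{ control}}\psi(x-x').$$
Taking $\psi$ to be a coordinate and using (iv) shows that $P\in\mathcal P_s$. Taking $\psi(\Delta)=\Phi(\Delta^T\beta/h)-1/2$ gives
$$EC_h(\beta)=\text{constant}+\Gamma(\beta)/(4n_0^2).$$

Let $n$ be the least integer with $n^{\kappa'}\ge\max(1/h_0,Nn_0^2)$. Then $h\le h_0$, and both $\varepsilon$ and $n^{-1/2}$ are $o(n_0^{-2})$.

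The U-statistic $C_h$ is an average over permutations of means of $\lfloor n/2\rfloor$ independent terms. Each term is an average over $Z$ of indicators $I(Y>Y')I\{(\mathbf X-\mathbf X')^T\beta>hZ\}$, and these form a class of VC dimension at most $s+1$. Hence
$$E\sup_\beta|C_h(\beta)-EC_h(\beta)|=O(n^{-1/2})=o(n_0^{-2}).$$

With probability tending to one, the argument for Theorem 1 now shows that every $\varepsilon$-maximizer lies in $\mathcal K$ and decodes to an optimal assignment. We generate observations as they are requested, repeat the procedure a fixed number of times, and keep the best assignment. Since $n^{\kappa'(s-1)}=2^{N+o(N)}$, the assumed running time contradicts (A.2). ∎

### S3. Proof of Theorem 3

Enumerating supports costs a factor $O(n^{\mu s})$, so we may take $m=s$. Put $D=s-1$ and $L=\lceil\log n\rceil$. Up to permutations and signs of the coordinates, the sphere is covered by $2s$ charts
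$$\beta=\mathbf v/\|\mathbf v\|,\qquad\mathbf v=(\theta,1),\qquad\theta\in[-1,1]^D.$$

We divide each chart into simplices or boxes. On the interior of each, we approximate $C_h$ uniformly within $o(\varepsilon)$ by a polynomial in $\beta$ or $\theta$ of degree $L^{O(1)}$. This suffices for the following reasons.

In a fixed number of variables, a system of polynomial equations and inequalities can be decided, and a solution found, in time polynomial in the number of polynomials, their degree and their bit length (Basu *et al.*, 1996). The penalty is piecewise quadratic. Bisection on the objective value, followed by rounding, therefore gives in each cell an interior rational $\theta$ that maximizes the penalized polynomial within $\varepsilon/4$. The function $F$ is lower semicontinuous, even when $h=0$, so omitting the cell boundaries does not change its supremum. The candidate with the best approximate value is thus an $\varepsilon$-maximizer.

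**Parts (1) and (2).** We use the cutting lemma (Clarkson, 1987; Haussler and Welzl, 1987). Given a simplex and a multiset of hyperplanes in $\mathbb R^D$, draw $C_Dr\log r$ of the hyperplanes at random. Triangulate the cells into which they divide the simplex, without adding vertices. This gives $O\{(r\log r)^D\}$ simplices. With probability at least $1/2$, the interior of each is met by at most a fraction $1/(2r)$ of the hyperplanes. Success can be checked, and the draw repeated if necessary. We take $r$ to be a large constant.

Give each difference $\Delta=\mathbf X_i-\mathbf X_j$ with $Y_i>Y_j$ the two *walls* $\Delta^T\mathbf v=\pm\sqrt s\,hL$.

- Outside the slab between the walls, $\Phi(\Delta^T\beta/h)$ is within $e^{-L^2/2}$ of 0 or 1.
- Inside the slab, its argument is $O(L)$, and a Taylor polynomial of degree $O(L^2)$ is equally accurate.

So on the interior of a simplex that meets neither wall, this term is approximated by one polynomial in $\beta$, with coefficients of $L^{O(1)}$ bits. If $h=0$, the walls coincide and the polynomial is a constant.

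We build a tree. A node at depth $d$ stores a simplex, a polynomial, and a list of equally weighted differences of total weight at most $r^{-d}$. The roots triangulate the cube. They carry the zero polynomial and all the differences, each with weight $1/\{n(n-1)\}$. A node is processed as follows.

1. If the list is empty or $r^{-d}\le\varepsilon/L$, discard the list and stop.
2. If the list is longer than $\lceil L^6\varepsilon^{-2}r^{-2d}\rceil$, replace it by that many independent draws, keeping the total weight.
3. Apply the cutting lemma to the walls of the list. Each child retains the differences with a wall meeting its interior, which are at most a fraction $1/r$ of the list. The weighted polynomials of the other differences are added to the stored polynomial.

We have $\Phi(\Delta^T\beta/h)=\Pr(\Delta^T\beta>hZ)$. By the VC and bounded difference inequalities, step 2 therefore changes the represented function uniformly by $O(\varepsilon/L^2)$, except with probability $e^{-L^2}$. The depth is $O(L)$ and the number of nodes is polynomial in $n$. So with probability tending to one, every leaf polynomial has error $o(\varepsilon)$.

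Lists at depth $d$ have at most $n^2r^{-d}$ members. Every depth reached thus satisfies $r^d\le r\min(n^2,L/\varepsilon)$. After $O(n^2)$ initial steps, the number of operations at depth $d$ is at most
$$L^{O(1)}(C\log^Dr)^d\,r^{dD}\{1+\min(n^2r^{-d},\ \varepsilon^{-2}r^{-2d})\},$$
where $C$ depends only on $D$. Using the first term of the minimum, the product of the last two factors is $O(n^{2D})$. Using the second, it is at most $L^{O(1)}\varepsilon^{-D}$ when $D\ge2$.

Finally, $(C\log^Dr)^d=n^{O(\log\log r/\log r)}$. The bit lengths of the vertices grow at each level by a factor depending only on $D$, so they are at most $L\,n^{O(1/\log r)}$. For large $r$, these costs and the cost of optimizing within a leaf are absorbed in $n^\delta$. This proves (1) and (2).

**Part (3).** Let $u=\Delta^T\mathbf v$ and $\sigma=h\|\mathbf v\|$, so that $|u|\le2s$ and $h\le\sigma\le\sqrt s\,h$. Take the function of period $8s$ that equals $I(u>0)$ on $(-4s,4s)$, and convolve it with $N(0,\sigma^2)$. The result is
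$$\frac12+\frac2\pi\sum_{j\ge1\text{ odd}}\frac1j\,e^{-\nu_j^2\sigma^2/2}\sin(\nu_ju),\qquad\nu_j=\frac{\pi j}{4s}.$$
It differs from $\Phi(u/\sigma)$ by at most $\Pr(|\sigma Z|\ge2s)$. We keep only the terms with $\nu_j\le L/h$. Both errors are smaller than every power of $1/n$.

Write $\nu_j(\Delta_1,\dots,\Delta_D)=\pi\mathbf z+\zeta$, where $\mathbf z\in\mathbb Z^D$ and $\|\zeta\|_\infty\le\pi/2$. Then $\|\mathbf z\|_\infty\le L/h$ for large $n$. Up to a constant and a negligible error, $C_h$ is the imaginary part of a sum of $O(n^2L/h)$ terms
$$c\,e^{\mathrm i\pi\mathbf z^T\theta}\exp\{\mathrm i\zeta^T\theta-\nu_j^2h^2\|\theta\|^2/2\},\qquad|c|\le1.$$

The expression in braces is a quadratic whose coefficients have absolute sum $O(L^2)$. Truncating the exponential series after $O(L^2)$ terms gives error at most $e^{-L^2}$, and coefficients of absolute sum $e^{O(L^2)}$. Collecting terms takes time $L^{O(1)}(n^2/h+h^{-D})$ and yields
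$$\sum_{\mathbf a}\theta^{\mathbf a}\sum_{\|\mathbf z\|_\infty\le L/h}c_{\mathbf a,\mathbf z}\,e^{\mathrm i\pi\mathbf z^T\theta},\tag{S.3}$$
with $L^{O(1)}$ multi-indices $\mathbf a$.

Let $J$ be a power of two in $(2L/h,4L/h]$. Divide the cube into the $J^D$ boxes $\theta=2(\mathbf g+\mathbf y)/J$, where $\mathbf g\in\{-J/2,\dots,J/2-1\}^D$ and $\mathbf y\in[0,1]^D$. On such a box,
$$e^{\mathrm i\pi\mathbf z^T\theta}=e^{2\pi\mathrm i\mathbf z^T\mathbf g/J}\,e^{2\pi\mathrm i\mathbf z^T\mathbf y/J}.$$
The last exponent has modulus at most $\pi D$. Expanding that factor to degree $L^3$ changes (S.3) by at most $e^{-L^3+O(L^2)}$.

For each $\mathbf a$ and each monomial in $\mathbf y$, the resulting coefficient, as a function of $\mathbf g$, is a discrete Fourier transform of size $J^D$. Hence $L^{O(1)}$ fast Fourier transforms, carried out with $L^{O(1)}$ bits, give the approximating polynomials for all boxes. Including the optimization within boxes, the total time is
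$$L^{O(1)}(n^2/h+h^{-D}),$$
which proves (3). ∎
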